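# Offline Meta-RL at Every Data Quality: The Asymptotic Minimax Return for Diffuse Tasks with Independent Local Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline meta-learner must decide when to follow the behavior policy and when to trust its meta-model about actions that were never logged. This is difficult because the behavior policy depends on the task in an unknown way. We determine the best possible return in large tabular, finite-horizon tasks under three conditions: transitions have bounded density, the parameters of different states are independent given a latent task variable, and the meta-model is accurate. No coverage is assumed. The behavior policy takes its action distributions from a finite menu and may otherwise depend on the whole task arbitrarily.

We define a *quality frontier*, which assigns a return to each quality of dataset. One algorithm, Calibrated Policy Optimization (CalPO), attains this frontier at all qualities where the latent variable is unambiguous. No algorithm can guarantee more at any quality. Both statements hold with high probability, up to errors in return and quality that vanish as the number of states grows. In particular, CalPO matches both the meta-policy and the behavior policy, up to an imitation error when the latter is undisclosed, and it can exceed both by almost the full range of returns. The results are statistical, and we do not bound the running time.

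## 1 Introduction

Offline reinforcement learning (RL) is limited by its data, since a single-task learner cannot evaluate an action that the behavior policy never takes. Offline Meta-RL tries to lift this limit with knowledge from related tasks. Lin et al. (2022) observed that the attempt can backfire. The meta-learner FOCAL (Li et al., 2021) beats the single-task method COMBO (Yu et al., 2021) on poor data and loses to it on good data. Their algorithm MerPO therefore regularizes toward both the behavior policy and a meta-policy, aiming to improve on both whatever the quality of the data.

Part of this difficulty survives even with a perfect meta-model. A behavior policy trained on the task avoids certain actions for a reason, so the meta-model's predictions about those actions are biased. The bias depends on how the behavior policy was produced, and more data from the same policy need not reveal it. This leads to the question we study:

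*For a dataset of a given quality, what is the highest return that meta-knowledge can guarantee, and can one algorithm reach it at all qualities?*

We let the task be random and let an adversary who sees the entire task choose the behavior policy. We assume many states, diffuse transitions, an accurate meta-model, and independence across states given a latent task variable. In this setting our contributions are as follows.

(1) We identify the minimax return as a function of data quality, up to vanishing errors, wherever the latent variable is unambiguous. Quality can mean the return of the behavior policy, alone or together with other statistics such as action coverage. An adversary who sees the whole task turns out to be no stronger than one who sees a single state at a time.

(2) We give one algorithm, CalPO, that attains this return at all such qualities. It learns a regularizer at each state by calibrating a forecast of the dataset. Its guarantee covers policies that mostly take unlogged actions.

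(3) We compute the frontier for two-action, one-step tasks with symmetric rewards. Above an explicit critical quality, imitation is minimax optimal. Below it, both baselines can be strictly beaten. A long-horizon example shows that the gain can approach the full range of returns.

## 2 Related Work

**Offline single-task RL.** Pessimistic methods compete at optimal rates with policies covered by the data (Rashidinejad et al., 2021; Li et al., 2024). Safe improvement is possible relative to the behavior policy (Laroche et al., 2019; Cheng et al., 2022), or relative to one reference policy that need not be covered (Bhardwaj et al., 2023). These guarantees do not give improvement over two baselines when one of them is uncovered.

**Offline Meta-RL.** Dorfman et al. (2021) and Wang et al. (2023) show that task-dependent behavior policies create ambiguity and distribution shift. Several methods make task inference invariant to the behavior policy (Gao et al., 2023; Qian et al., 2026). Bayesian approaches condition on the logged outcomes (Ghosh et al., 2022), assume that data collection does not use the task's identity (Lee et al., 2023), or posit a parametric demonstrator (Hao et al., 2023). We leave the dependence on the task unrestricted.

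**Techniques we build on.** The single-state duality below is of the kind used for sharp bounds under selection (Manski, 1990; Galichon and Henry, 2011; Beresteanu et al., 2011). Pooling many small decision problems goes back to Robbins (1951), and our backward recursion follows robust dynamic programming (Iyengar, 2005). The calibration loop is the boosting argument of Trevisan et al. (2009), also used in multicalibration (Hébert-Johnson et al., 2018). We control its adaptivity by description length, as in Dwork et al. (2015). Here these tools are combined to handle a behavior policy that sees the whole task, when every state has its own prior and supplies only one record.

## 3 Preliminaries

Consider an MDP with disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of $S$ states each, followed by one terminal state. The action set $\mathcal A$ and reward set $\mathcal R\subset[0,1]$ are finite, and the initial distribution $\mu$ is known. The *local parameter* $\theta_s$ gives the law $\theta_s(r,s'\mid a)$ of the reward and next state at $s$. A task is $\theta=(\theta_s)_s$.

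Policies are Markov. We write $J(\theta,\pi)\in[0,H]$ for the return and $d_h^\pi$ for the state distribution at step $h$. A function of an action is extended to action distributions by averaging, and $\operatorname{avg}_h$ means $\frac1S\sum_{s\in\mathcal S_h}$.

**Assumption 1 (independent local variation).** Each task has a latent variable $z$ in a finite set $\mathcal Z$. Given $z$, the parameters $\theta_s\sim P_s^z$ are independent. They lie in known sets $\Theta_s$ of size at most $M$.

**Assumption 2 (diffuse transitions).** The law $\mu$, and every next-state law $\theta(\cdot\mid a)$ with $\theta\in\Theta_s$ and $s\notin\mathcal S_H$, gives each state probability at most $K/S$.

Both rewards and dynamics may vary across tasks. Different states may have different priors, and actions at one state may be correlated.

**Data.** Fix a finite menu $\mathcal E$ of action distributions, such as the deterministic actions or a fine grid. A *logger* is any randomized map from $(z,\theta)$ to a behavior policy $\pi_\beta=(e_s)_s$ with $e_s\in\mathcal E$. The learner does not know the logger. It receives $n=\lambda S$ independent episodes of $\pi_\beta$. We abbreviate $d_h^{\pi_\beta}$ to $d_h^\beta$.

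We treat two variants together: $\pi_\beta$ is either *disclosed* or *hidden*. The *record* $o_s$ is the list of transitions $(a,r,s')$ observed at $s$, together with $e_s$ in the disclosed variant.

**Data quality.** Fix a finite, possibly empty family $\mathcal F$ of descriptors. A descriptor $f$ consists of a step $h$ and functions $f_s$, for $s\in\mathcal S_h$, from records to $[-1,1]$. For example, $f_s$ may indicate that all actions were tried at $s$. The *quality* of the dataset is

$$q=\Big(J(\theta,\pi_\beta),\ \big(\operatorname{avg}_h f_s(o_s)\big)_{f\in\mathcal F}\Big).$$

Our error terms are polynomial in

$$\Gamma=2HK\,(\lambda+1/\lambda)\,\log\big(2SHM|\mathcal A||\mathcal R||\mathcal E||\mathcal Z|(1+|\mathcal F|)\big).$$

## 4 CalPO: Offline Meta-RL with Calibrated Policy Optimization

### 4.1 Offline Meta-Model Learning

Fix an accuracy parameter $\tau\in[S^{-1/8},1]$. A *meta-model* is a family of laws $\widehat P_s^z$ on $\Theta_s$, independent of the new task. We call it *accurate* if

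$$\operatorname{avg}_h \mathrm{TV}(\widehat P_s^z,P_s^z)\le\tau^2\qquad\text{for all }h,z.$$

Suppose that for each $z$ we have $N$ training tasks whose local parameters have been identified. For the empirical marginals, the left side has mean at most $\frac12\sqrt{M/N}$, and one task changes it by at most $1/N$. By McDiarmid's inequality they are accurate with probability $1-\delta$ once $N\ge\tau^{-4}(M+\log(H|\mathcal Z|/\delta))$.

### 4.2 How Well Do the Standard Strategies Do?

**Some assumption is necessary.** Let $H=1$. Action 0 pays $1/2$ at every state, and action 1 pays a common fair bit $z$. The behavior policy always takes action 0 and the meta-policy always takes action 1. The data are independent of $z$, so every algorithm loses at least $1/4$ to one baseline with probability at least $1/2$.

Improvement over both baselines therefore cannot hold for arbitrary tasks. In Theorem 1 of Lin et al. (2022), the margin contains the distance from the learnt policy to the meta-policy. That distance depends on the regularization weight, so increasing the weight need not make the margin positive.

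**A correct meta-model does not settle the tradeoff.** Now let the two rewards at each state be independent and uniform on $\{0,\frac13,\frac23,1\}$, and suppose one action and its reward are logged per state. The *posterior-greedy* learner ignores why the action was logged, and switches exactly when the logged reward is below $1/2$. The table gives worst-case returns for large $S$, in units of $1/24$ (see Proposition 1).

| Return of the behavior policy | 7 (lowest) | 12 | 17 (expert) |
|---|---|---|---|
| Imitation | 7 | 12 | 17 |
| Any fixed meta-policy | 12 | 12 | 12 |
| Posterior-greedy | 16 | 15 | 16 |
| Best possible | 17 | 15 | 17 |

Posterior-greedy beats imitation on poor data and loses to it on expert data. This is the pattern that Lin et al. found experimentally.

### 4.3 The Quality Frontier

A *local logger* $\Lambda$ draws $e_s\sim\Lambda_s(\cdot\mid\theta_s)$ independently across states. Fix $z$ and $\Lambda$. Let $d_h^\Lambda$ and $J^z(\Lambda)$ be the expectations of $d_h^\beta$ and $J(\theta,\pi_\beta)$. By independence,

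$$d_1^\Lambda=\mu,\qquad d_{h+1}^\Lambda=\sum_{s\in\mathcal S_h}d_h^\Lambda(s)\,\mathbb E[\theta_s(\cdot\mid e_s)].$$

Let $O_s^u(\theta,e)$ be the law of a record with a $\mathrm{Poisson}(u)$ number of independent transitions from $e(a)\theta(r,s'\mid a)$. Let $\rho_s^{z,\Lambda}$ be the joint law of

$$\theta\sim P_s^z,\qquad e\sim\Lambda_s(\cdot\mid\theta),\qquad o\sim O_s^{\,n d_h^\Lambda(s)}(\theta,e),$$

and let $\nu_s^{z,\Lambda}$ be its marginal on records.

A *rule* $g$ maps records to action distributions. Starting from value zero at the terminal state, define

$$Q_s^\Lambda(\theta,a)=\mathbb E_{(r,s')\sim\theta(\cdot\mid a)}[r+V^\Lambda(s')],\qquad V^\Lambda(s)=\max_g\ \mathbb E_{\rho_s^{z,\Lambda}}\big[Q_s^\Lambda(\theta,g(o))\big].\tag{1}$$

Put $B^z(\Lambda)=\langle\mu,V^\Lambda\rangle$ and

$$q^z(\Lambda)=\Big(J^z(\Lambda),\ \big(\operatorname{avg}_h\langle\nu_s^{z,\Lambda},f_s\rangle\big)_{f\in\mathcal F}\Big).$$

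The **quality frontier** is

$$F_\varepsilon^z(q)=\inf\big\{B^z(\Lambda):\ \Lambda\text{ local},\ \|q^z(\Lambda)-q\|_\infty\le\varepsilon\big\}.$$

The first example of Section 4.2 is excluded by the following condition. The pair $(z,q)$ is **$\varepsilon$-ambiguous** if there are $z'\ne z$ and local loggers $\Lambda,\Lambda'$ such that

$$\|q^z(\Lambda)-q\|_\infty\le\varepsilon\quad\text{and}\quad \operatorname{avg}_h\|\nu_s^{z,\Lambda}-\nu_s^{z',\Lambda'}\|_1\le\varepsilon\ \text{ for all }h.$$

When $|\mathcal Z|=1$, no pair is ambiguous.

### 4.4 Policy Improvement with a Calibrated Regularizer

Let $\mathcal W_h$ consist of the uniform law on $\mathcal S_h$ and all laws on $\mathcal S_h$ listed in Assumption 2. Then $|\mathcal W_h|\le SM|\mathcal A|+1$. In every task, every $d_h^\pi$ lies in the convex hull of $\mathcal W_h$.

**The local game.** CalPO keeps an estimated visit rate $\bar u_s$ and a *forecast* $\nu_s$, which is a law on the records at $s$. For each $z$, given action values $Q_s^z$, it solves

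$$\min_{\Lambda_s}\ \max_{g,\ \|\phi\|_\infty\le1}\quad \mathbb E\Big[Q_s^z(\theta,g(o))-\frac{\phi(o)}\tau\Big]+\frac{\langle\nu_s,\phi\rangle}\tau,\tag{2}$$

where $\theta\sim\widehat P_s^z$, $e\sim\Lambda_s(\cdot\mid\theta)$ and $o\sim O_s^{\bar u_s}(\theta,e)$. The regularizer $\phi$ charges the logger for producing records that disagree with the forecast.

Both strategy sets are convex and compact in the product topology, and the payoff is affine and continuous in each player's strategy. Sion's minimax theorem therefore gives a saddle point $(\Lambda_s^z;g_s^z,\phi_s^z)$. Let $\widehat\rho_s^z$ be the resulting law of $(\theta,e,o)$ and $\widehat\nu_s^z$ its marginal on records. All ties are broken by fixed rules.

**The tests.** A test at step $h$ is a family of functions $t_s$ from records to $[-1,1]$. We use three kinds.

- *Regularizer tests:* $t_s=(S\,w(s)/K)\,\phi_s^z$, for $w\in\mathcal W_h$ and $z\in\mathcal Z$.
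- *Quality tests:* the descriptors attached to step $h$.
- *Transition tests:* let $y(a,r,s')$ be either $r$, or $S\,w(s')/K$ with $w\in\mathcal W_{h+1}$ and $h<H$. Set
$$t_s(o)=\frac{\bar u_s}{1-\exp(-\bar u_s)}\cdot\frac{y(\text{first transition of }o)}{1+K\lambda},$$
with $t_s(o)=0$ if $o$ has no transition or $\bar u_s=0$.

The last kind is bounded by 1 because $u/(1-\exp(-u))\le1+u$ and, in the algorithm below, $\bar u_s\le K\lambda$.

**Algorithm 1: CalPO**

1. For each $h$, let $\bar d_h$ be the average of $\lceil\tau^{-4}\rceil$ elements of $\mathcal W_h$, repetitions allowed, that is closest in $\ell_2$ to the empirical state distribution. Set $\bar u_s=n\bar d_h(s)$.
2. Set $V^z=0$ at the terminal state. For $h=H,\dots,1$:
   - (a) Set $Q_s^z(\theta,a)=\mathbb E_{\theta(\cdot\mid a)}[r+V^z(s')]$. Initialize $\nu_s$ to give length $j\ge0$ probability $2^{-j-1}$ and to be uniform on the records of each length.
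   - (b) Solve (2) for all $s\in\mathcal S_h$ and all $z$.
   - (c) If a test $t$ and a sign $\sigma$ satisfy $\sigma\operatorname{avg}_h[t_s(o_s)-\langle\nu_s,t_s\rangle]>\tau^2$, multiply each $\nu_s$ by $\exp(\sigma\tau^2t_s)$, normalize, and return to (b).
   - (d) Set $V^z(s)=\max_g\mathbb E_{\widehat\rho_s^z}[Q_s^z(\theta,g(o))]$.
3. Choose $\widehat z$ to minimize $\operatorname{err}(z)=\sum_h\operatorname{avg}_h\|\nu_s-\widehat\nu_s^z\|_1$. Output $\widehat\pi(\cdot\mid s)=g_s^{\widehat z}(o_s)$.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds under Assumptions 1 and 2, for every $\tau\in[S^{-1/8},1]$ and with $\varepsilon=\Gamma^c\sqrt\tau$. Probabilities are conditional on the latent variable $z$.*

*(a) Suppose the meta-model is accurate. For every logger, with probability at least $1-\varepsilon$, either $(z,q)$ is $\varepsilon$-ambiguous or*

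$$J(\theta,\widehat\pi)\ \ge\ F_\varepsilon^z(q)-\varepsilon .$$

*(b) For every $q_0$ with $F_\varepsilon^z(q_0)<\infty$, there is a logger with the following property. For any algorithm, even one that knows $z$, the task distribution and the logger, its output $\pi$ satisfies, with probability at least $1-\varepsilon$,*

$$\|q-q_0\|_\infty\le2\varepsilon\qquad\text{and}\qquad J(\theta,\pi)\ \le\ F_\varepsilon^z(q_0)+\varepsilon .$$

**Remark 1.** Taking $\tau=S^{-1/8}$ gives $\varepsilon=\Gamma^cS^{-1/16}$. We have not optimized the exponent. The two bounds agree up to vanishing additive errors, with no loss of a constant factor. Thus, away from ambiguity, an algorithm designed for one particular quality has asymptotically no worst-case advantage over CalPO.

**Remark 2.** The logger can encode information about the task in its choices at all $HS$ states. The rules and regularizers of CalPO, however, depend on the data only through $\bar d$ and the list of failed tests. This list is short, so concentration over the random task holds for every possible run at once. When all tests pass, the regularizer cancels on average, and the values of the local games become a valid lower bound.

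### 4.5 Safe Improvement on a New Offline Task

The meta-policy in the next result may even be told the true latent variable.

**Corollary 1.** *In the setting of Theorem 1(a), fix policies $(\pi_c^z)_{z\in\mathcal Z}$ before the task is drawn. For every logger, with probability at least $1-2\varepsilon$, either $(z,q)$ is $\varepsilon$-ambiguous or*

$$J(\theta,\widehat\pi)\ge\max\{J(\theta,\pi_\beta)-\Delta,\ J(\theta,\pi_c^z)\}-2\varepsilon,$$

*where $\Delta=0$ if $\pi_\beta$ is disclosed and $\Delta=H^2/\lambda$ if it is hidden.*

When $z$ is known, one could obtain this corollary by estimating both returns and choosing a baseline. Theorem 1 also determines how much more than this can be guaranteed.

## 5 Examples

In both examples, $|\mathcal Z|=1$, $\mathcal F$ is empty, and behavior policies are deterministic. No departure from the behavior policy is covered, however large the dataset.

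### 5.1 A Critical Data Quality

**Setup.** Let $H=1$, let $\mu$ be uniform, and take two actions. At each state, action $a$ pays exactly $\frac12+\xi_a$. The variables $\xi_1,\xi_2$ are i.i.d. and symmetric, with finite support in $[-\frac12,\frac12]\setminus\{0\}$. Put

$$b_{\max}=\mathbb E\max(\xi_1,\xi_2),\qquad b_*=\tfrac12\,\mathbb E\min(|\xi_1|,|\xi_2|).$$

**Proposition 1.** *In this setup, for all $|b|\le b_{\max}$,*

$$\Big|F_0\big(\tfrac12+b\big)-\tfrac12-\max\{|b|,b_*\}\Big|\le\exp(-\lambda).$$

**Results.** Take $\lambda$ large. For $b\ge b_*$, imitation is minimax optimal even though the behavior policy may be far from expert. For $b<b_*$, the frontier lies strictly above both baselines. For rewards uniform on a fine grid of $[0,1]$, the frontier tends to $\max\{q,1-q,7/12\}$ on $[1/3,2/3]$. Datasets of middling quality are thus the hardest to use.

### 5.2 A Large Gain over Both Baselines

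**Setup.** Half the states in each layer are alive, and the start is uniform on them. At an alive state, each of two actions is independently fatal with probability $\eta$, decided once per task. Safe actions lead to a uniform alive state. Fatal actions, and all actions at dead states, lead to a uniform dead state. The only reward is 1 for being alive at step $H$. Here $K=2$.

**Results.** Every fixed meta-policy has mean return $(1-\eta)^{H-1}$. A local logger with return at least $q$ visits each alive state at rate at least $2\lambda q$. Consider the rule that repeats the logged action if it was safe and switches otherwise. It fails at a state only if both actions are fatal or nothing was logged. Hence

$$F_0(q)\ge1-H\big(\eta^2+\exp(-2\lambda q)\big).$$

Fix any small $q>0$, and take $\eta=H^{-2/3}$ and $\lambda=q^{-1}\log H$. As $H$ grows, the meta-policy's return tends to 0 and the behavior policy earns $q$, while the frontier tends to 1.

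## 6 Conclusion

For large diffuse tasks with independent local variation, an accurate meta-model and an unambiguous latent variable, the tradeoff raised by Lin et al. has an asymptotically exact solution. A frontier gives the best guarantee at each data quality, and CalPO attains it without coverage and without a model of the logger. Our analysis does not cover deterministic dynamics or the best compromise between ambiguous latent values. A computationally efficient version also remains open.

## Appendix A: Preliminaries

We condition throughout on $z$ and on the meta-model, and use three conventions.

- $O_\Gamma(x)$ is a quantity of absolute value at most $\Gamma^{c'}x$, for an absolute constant $c'$.
- An event is *likely* if it fails with probability $O_\Gamma(\tau)$. An intersection of $O_\Gamma(1)$ likely events is likely.
- A collection $\mathcal C$ is *small* if $\log|\mathcal C|=O_\Gamma(\tau^{-4})$.

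Consider a fixed small collection of averages, each of $S$ independent variables in $[-1,1]$. By Hoeffding's inequality and a union bound, with probability at least $1-1/S$ each differs from its mean by at most

$$\sqrt{2\log(2|\mathcal C|S)/S}=O_\Gamma(\tau^2),\tag{3}$$

where we used $S\ge\tau^{-8}$. The usual coupling of Poisson variables gives

$$\mathrm{TV}\big(O_s^u(\theta,e),O_s^{u'}(\theta,e)\big)\le|u-u'|.\tag{4}$$

Finally, let $V$ vanish at the terminal state and let $Q_s(\theta,a)=\mathbb E_{\theta(\cdot\mid a)}[r+V(s')]$. Telescoping along an episode gives

$$J(\theta,\pi)-\langle\mu,V\rangle=\sum_h\sum_{s\in\mathcal S_h}d_h^\pi(s)\big[Q_s(\theta_s,\pi(\cdot\mid s))-V(s)\big].\tag{5}$$

**Lemma 1.** *Condition on $\theta$ and $\pi_\beta$. Fix $h$ and a small collection of pairs $(u,t)$, where $u_s\ge0$ and $t_s$ maps records to $[-1,1]$. It is likely that every pair satisfies*

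$$\big|\operatorname{avg}_h\big[t_s(o_s)-\langle O_s^{u_s}(\theta_s,e_s),t_s\rangle\big]\big|\le O_\Gamma(\tau^2)+2\operatorname{avg}_h|u_s-nd_h^\beta(s)|.$$

*Proof.* Extend the episodes to an infinite i.i.d. sequence and draw $n'\sim\mathrm{Poisson}(n)$ independently. The step-$h$ records formed from the first $n'$ episodes are independent, with laws $O_s^{\,nd_h^\beta(s)}(\theta_s,e_s)$. They differ from the actual records at no more than $|n-n'|$ states. By Chebyshev's inequality, $|n-n'|\le\tau^2S$ except with probability $\lambda/(\tau^4S)\le\lambda\tau^4$. Apply (3) to the independent records, and then (4). ∎

**Lemma 2.** *It is likely that $\|\bar d_h-d_h^\beta\|_1=O_\Gamma(\tau^2)$ for all $h$.*

*Proof.* Condition on $\theta$ and $\pi_\beta$. Write $d=d_h^\beta$, let $\widehat d$ be its empirical version, and put $m=\lceil\tau^{-4}\rceil$.

We use Maurey's sampling argument. The vector $d$ is the mean of a random element of $\mathcal W_h$, and each element has squared norm at most $K/S$. Some average $d'$ of $m$ elements therefore satisfies $\|d'-d\|_2^2\le K/(mS)$. Expanding $\|\bar d_h-\widehat d\|_2^2\le\|d'-\widehat d\|_2^2$ gives

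$$\|\bar d_h-d\|_1^2\le S\|\bar d_h-d\|_2^2\le\frac Km+4\max_{w\in\mathcal W_h}S\,|\langle w,\widehat d-d\rangle|.$$

Each $S\langle w,\widehat d\rangle$ is a mean of $n$ independent variables in $[0,K]$. By Hoeffding's inequality, it is likely that the maximum is $O_\Gamma(S^{-1/2})=O_\Gamma(\tau^4)$. ∎

## Appendix B: Proof of Theorem 1

### B.1 CalPO Has a Short Transcript

The *transcript* of a run lists the elements that define each $\bar d_h$ and, for each step, the indices and signs of the tests used for updates. It determines all rates, forecasts, saddle points and value functions, without further reference to the data.

**Lemma 3.** *On every dataset, CalPO makes at most $2\Gamma\tau^{-4}$ updates per step. Consequently, the collection of all possible transcripts is small.*

*Proof.* Let $\Phi=\operatorname{avg}_h\log(1/\nu_s(o_s))\ge0$. The records of a layer contain $n=\lambda S$ transitions, so initially

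$$\Phi\le\log(2|\mathcal E|)+\lambda\log(2|\mathcal A||\mathcal R|S)\le\Gamma.$$

By Hoeffding's lemma, the logarithm of the normalizer in an update is at most $\sigma\tau^2\langle\nu_s,t_s\rangle+\tau^4/2$. Each update therefore lowers $\Phi$ by at least $\tau^4-\tau^4/2$. This bounds the number of updates. A transcript has $O_\Gamma(\tau^{-4})$ entries, each from a set whose size has logarithm $O_\Gamma(1)$. ∎

From now on, the algorithm's variables denote their final values.

### B.2 The Computed Value Is a Lower Bound

**Lemma 4.** *Let $z$ be the true latent variable and put $\pi^z(\cdot\mid s)=g_s^z(o_s)$. For every logger, it is likely that*

$$J(\theta,\pi^z)\ge\langle\mu,V^z\rangle-O_\Gamma(\tau)\qquad\text{and}\qquad\operatorname{err}(z)=O_\Gamma(\tau).$$

*Proof.* Drop the superscript $z$. Let $W_s$ be the value of the game (2), and define

$$\psi_s(\theta,e)=\mathbb E_{o\sim O_s^{\bar u_s}(\theta,e)}\big[Q_s(\theta,g_s(o))-\phi_s(o)/\tau\big].$$

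Taking a best response to each side of the saddle point gives two expressions:

$$W_s=V(s)+\frac{\|\nu_s-\widehat\nu_s\|_1}\tau,\qquad W_s=\mathbb E_{\theta\sim\widehat P_s}\min_{e\in\mathcal E}\psi_s(\theta,e)+\frac{\langle\nu_s,\phi_s\rangle}\tau.\tag{6}$$

For $w\in\mathcal W_h$, multiplication by $\tau S\,w(s)/(K(H+1))$ maps both $Q_s-\phi_s/\tau$ and $\psi_s$ into $[-1,1]$. We use this scaling twice.

First, condition on $\theta$ and $\pi_\beta$. Apply Lemma 1 to the scaled functions $o\mapsto Q_s(\theta_s,g_s(o))-\phi_s(o)/\tau$ with rates $\bar u$, over all transcripts and all $w$. For the realized transcript, Lemma 2 bounds the error in the rates. It is thus likely that, for all $h$ and $w\in\mathcal W_h$,

$$\sum_sw(s)\big[Q_s(\theta_s,g_s(o_s))-\phi_s(o_s)/\tau\big]\ge\sum_sw(s)\,\psi_s(\theta_s,e_s)-O_\Gamma(\tau).\tag{7}$$

Second, whatever the logger does, $\psi_s(\theta_s,e_s)\ge\min_e\psi_s(\theta_s,e)$. For a fixed transcript, these minima are independent across states by Assumption 1. Apply (3) over all transcripts and all $w$, and then use accuracy to replace $P_s$ by $\widehat P_s$. It is likely that

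$$\sum_sw(s)\,\psi_s(\theta_s,e_s)\ge\sum_sw(s)\,\mathbb E_{\widehat P_s}\min_e\psi_s(\theta,e)-O_\Gamma(\tau).\tag{8}$$

The regularizer tests have passed, so $\sum_sw(s)[\phi_s(o_s)-\langle\nu_s,\phi_s\rangle]\ge-K\tau^2$. Together with (6)–(8), this yields

$$\sum_sw(s)\big[Q_s(\theta_s,g_s(o_s))-V(s)\big]\ge\frac1\tau\sum_sw(s)\|\nu_s-\widehat\nu_s\|_1-O_\Gamma(\tau).\tag{9}$$

Inequality (9) extends to the convex hull of $\mathcal W_h$. Taking $w=d_h^{\pi^z}$ and using (5) proves the first claim. Taking $w$ uniform proves the second, since the left side is at most $H$. ∎

### B.3 The Computed Logger Explains the Data

**Lemma 5.** *For every logger, it is likely that the following holds for all $z'$ with $\operatorname{err}(z')\le\operatorname{err}(z)$. With $\Lambda=(\Lambda_s^{z'})_s$, each of*

$$\|q^{z'}(\Lambda)-q\|_\infty,\qquad \max_h\operatorname{avg}_h\|\nu_s^{z',\Lambda}-\nu_s\|_1,\qquad |B^{z'}(\Lambda)-\langle\mu,V^{z'}\rangle|$$

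*is $O_\Gamma(\sqrt\tau)$.*

*Proof.* Work on the events of Lemmas 2 and 4, and on the event of Lemma 1 for the transition tests of all transcripts. Then $\operatorname{err}(z')=O_\Gamma(\tau)$. Since all tests have passed, every test satisfies

$$\operatorname{avg}_h\langle\widehat\nu_s^{z'},t_s\rangle=\operatorname{avg}_ht_s(o_s)+O_\Gamma(\tau).\tag{10}$$

*Transition statistics.* Let $\bar y(\theta,e)$ be the mean of $y$ over one transition from $(\theta,e)$. The transition test for $y$ has mean $\bar u_s\bar y(\theta,e)/(1+K\lambda)$ under $O_s^{\bar u_s}(\theta,e)$.

Use this formula on the left of (10), and use Lemmas 1 and 2 on the right. Multiply by $(1+K\lambda)/\lambda$ and replace $\widehat P^{z'}$ by $P^{z'}$. We get

$$\sum_s\bar d_h(s)\,\mathbb E_s\bar y=\sum_sd_h^\beta(s)\,\bar y(\theta_s,e_s)+O_\Gamma(\tau),\tag{11}$$

where $\mathbb E_s$ averages over $\theta\sim P_s^{z'}$ and $e\sim\Lambda_s(\cdot\mid\theta)$.

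*State distributions.* For $h<H$, let $x=\sum_s\bar d_h(s)\,\mathbb E_s[\theta(\cdot\mid e)]$. Equation (11) gives $S\langle w,x-d_{h+1}^\beta\rangle=O_\Gamma(\tau)$ for every $w\in\mathcal W_{h+1}$. Both $x$ and $d_{h+1}^\beta$ lie in the convex hull of $\mathcal W_{h+1}$, so

$$\|x-d_{h+1}^\beta\|_1^2\le S\|x-d_{h+1}^\beta\|_2^2\le2\max_wS\,|\langle w,x-d_{h+1}^\beta\rangle|=O_\Gamma(\tau).$$

A Markov kernel contracts $\ell_1$, so $\|d_{h+1}^\Lambda-x\|_1\le\|d_h^\Lambda-\bar d_h\|_1$. Adding these errors over the steps and using Lemma 2 gives

$$\|d_h^\Lambda-\bar d_h\|_1=O_\Gamma(\sqrt\tau)\quad\text{for all }h.\tag{12}$$

By (4) and accuracy, it follows that

$$\operatorname{avg}_h\mathrm{TV}\big(\rho_s^{z',\Lambda},\widehat\rho_s^{z'}\big)=O_\Gamma(\sqrt\tau).\tag{13}$$

Together with $\operatorname{err}(z')=O_\Gamma(\tau)$, this proves the second bound.

*Quality.* Sum (11) over $h$ with $y=r$, and use (12). This gives $J^{z'}(\Lambda)=J(\theta,\pi_\beta)+O_\Gamma(\sqrt\tau)$. For the descriptors, combine (10) and (13). This proves the first bound.

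*Value.* Let $D_h=\max_{w\in\mathcal W_h}\sum_sw(s)|V^\Lambda(s)-V^{z'}(s)|$ and $D_{H+1}=0$. At step $h$, the two action-value functions differ pointwise by at most $D_{h+1}$, and both take values in $[0,H]$. Comparing (1) with step 2(d) gives

$$|V^\Lambda(s)-V^{z'}(s)|\le D_{h+1}+H\,\mathrm{TV}\big(\rho_s^{z',\Lambda},\widehat\rho_s^{z'}\big).$$

Since $w(s)\le K/S$, equation (13) implies $D_h\le D_{h+1}+O_\Gamma(\sqrt\tau)$. Summing over $h$ proves the third bound. ∎

**Proof of Theorem 1(a).** Lemma 5 applies to both $z$ and $\widehat z$. Choose $c$ large enough that $\varepsilon$ exceeds the sum of all errors above and the total failure probability.

If $\widehat z\ne z$, the record laws of $(z,\Lambda^z)$ and $(\widehat z,\Lambda^{\widehat z})$ are both close to $\nu$, and $q^z(\Lambda^z)$ is close to $q$. Hence $(z,q)$ is $\varepsilon$-ambiguous. If $\widehat z=z$, then $\widehat\pi=\pi^z$, and Lemmas 4 and 5 give

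$$J(\theta,\widehat\pi)\ge B^z(\Lambda^z)-\varepsilon\ge F_\varepsilon^z(q)-\varepsilon.\qquad∎$$

### B.4 No Algorithm Exceeds the Frontier

**Proof of Theorem 1(b).** Choose a local logger $\Lambda$ with $\|q^z(\Lambda)-q_0\|_\infty\le\varepsilon$ and $B^z(\Lambda)\le F_\varepsilon^z(q_0)+\varepsilon/2$. Under it, the pairs $(\theta_s,e_s)$ are independent.

*The quality concentrates.* Given the layers before $h$, the vector $d_{h+1}^\beta=\sum_sd_h^\beta(s)\theta_s(\cdot\mid e_s)$ is a sum of independent vectors. Its expected $\ell_1$ distance from its conditional mean is at most

$$\Big(S\sum_sd_h^\beta(s)^2\cdot\frac KS\Big)^{1/2}\le\frac K{\sqrt S}.$$

That conditional mean is within $\|d_h^\beta-d_h^\Lambda\|_1$ of $d_{h+1}^\Lambda$. Hence $\mathbb E\|d_h^\beta-d_h^\Lambda\|_1\le HK\tau^4$. By Markov's inequality, it is likely that $\|d_h^\beta-d_h^\Lambda\|_1\le\tau^2$ for all $h$.

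Apply Lemma 1 with rates $nd_h^\Lambda$, and then (3) to the pairs $(\theta_s,e_s)$. For any fixed small collection of $[-1,1]$-valued families $t$, it is likely that

$$\operatorname{avg}_ht_s(o_s)=\operatorname{avg}_h\langle\nu_s^{z,\Lambda},t_s\rangle+O_\Gamma(\tau^2).\tag{14}$$

This handles the descriptors. In the expression for $J(\theta,\pi_\beta)$, replace $d_h^\beta$ by $d_h^\Lambda$ and apply (3) to the mean rewards. It follows that $\|q-q^z(\Lambda)\|_\infty=O_\Gamma(\tau^2)$ on a likely event.

*The posterior factorizes.* The likelihood of the episodes is a product over states, and the factor for $s$ is $\prod_{(a,r,s')\in o_s}e_s(a)\theta_s(r,s'\mid a)$. Disclosure of $\pi_\beta$ adds one indicator per state. Given the data, the pairs $(\theta_s,e_s)$ are therefore independent. Each has its conditional law given $o_s$ under $\rho_s^{z,\Lambda}$, because the Poisson factor in that law does not involve $(\theta,e)$.

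Put $v_s(o)=\max_a\mathbb E[Q_s^\Lambda(\theta_s,a)\mid o]$, with $v_s=0$ on records of probability zero. By (1), $\langle\nu_s^{z,\Lambda},v_s\rangle=V^\Lambda(s)$.

Given the data and the algorithm's randomness, its output $\pi$ is fixed. Apply (3) under the posterior, and then (14) with $t_s=S\,w(s)v_s/(KH)$. It is likely that, for all $h$ and $w\in\mathcal W_h$,

$$\sum_sw(s)\,Q_s^\Lambda(\theta_s,\pi(\cdot\mid s))\le\sum_sw(s)\,v_s(o_s)+O_\Gamma(\tau^2)\le\sum_sw(s)\,V^\Lambda(s)+O_\Gamma(\tau^2).$$

By convexity this holds for $w=d_h^\pi$. Equation (5) now gives $J(\theta,\pi)\le B^z(\Lambda)+O_\Gamma(\tau^2)$, which proves (b) for a large enough $c$. ∎

## Appendix C: Proof of Corollary 1

Fix a local logger $\Lambda$. Any family of rules $(g_s)$ defines a Markov reward process whose transition at $s$ is $\mathbb E_{\rho_s^{z,\Lambda}}[\theta(\cdot\mid g_s(o))]$. Backward induction in (1) shows that $B^z(\Lambda)$ is at least the return of this process. We use three choices of rules.

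- The rules $g_s\equiv\pi_c^z(\cdot\mid s)$ give return $\mathbb E[J(\theta,\pi_c^z)]$, by independence across layers.
- If $\pi_\beta$ is disclosed, the rules $g_s(o)=e$ give return $J^z(\Lambda)$.
- If it is hidden, repeat the first logged action. This reproduces the averaged behavior transition unless the record is empty. By coupling, the loss relative to $J^z(\Lambda)$ is at most $H\sum_{h,s}d_h^\Lambda(s)\exp(-nd_h^\Lambda(s))\le H^2/\lambda$.

Consequently,

$$F_\varepsilon^z(q)\ge\max\big\{J(\theta,\pi_\beta)-\varepsilon-\Delta,\ \mathbb E[J(\theta,\pi_c^z)]\big\}.$$

Changing one $\theta_s$ changes $J(\theta,\pi_c^z)$ by at most $HK/S$. By the Efron–Stein inequality, its variance is at most $H^3K^2/S$. By Chebyshev's inequality, it exceeds its mean by more than $\varepsilon$ with probability at most $\varepsilon$, for a large enough $c$. Combining this with Theorem 1(a) completes the proof. ∎

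## Appendix D: Proof of Proposition 1

A record reveals the logged action and its reward except with probability $\exp(-\lambda)$. It suffices to prove the exact formula when they are always revealed. We subtract $1/2$ from all rewards. Let $x\le y$ be the two magnitudes $|\xi_1|,|\xi_2|$, with ties ordered at random. Their signs are independent and uniform.

*Lower bound.* Suppose the logger has mean reward $b$. Imitation earns $b$, and always switching earns $-b$.

Consider also the rule that keeps a positive reward and switches from a negative one. For the reward pairs $(x,-y)$, $(-x,y)$, $(x,y)$ and $(-x,-y)$, it earns at least $x$, $y$, $x$ and $-y$, respectively, whichever action is logged. Its mean reward is therefore at least $\mathbb E[x]/2=b_*$.

*Upper bound.* Since $H=1$, the quality is affine in $\Lambda$ and $B(\Lambda)$ is convex in $\Lambda$. The frontier is therefore convex, and it suffices to bound it at $\pm b_{\max}$ and $\pm b_*$. Logging the better or the worse action attains quality $\pm b_{\max}$, and no rule earns more than $b_{\max}$.

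For $b_*$, log the action of magnitude $x$, with one exception. When the pair is $(-x,y)$, log $-x$ with probability $(y-x)/(y+x)$ and log $y$ otherwise. The expected logged rewards for the four pairs above are $x,x,x,-x$, so the quality is $b_*$.

Imitation is optimal against this logger, even for a learner who is also told the magnitude of each action. There are three cases.

- If the log shows $x$, the other reward has mean zero.
- If it shows $y$, the other reward is $-x$.
- If it shows $-x$, the expected gain from switching is proportional to
$$-(y-x)+\frac{y-x}{y+x}\,(y+x)=0.$$

This logger therefore has value $b_*$. Reversing all signs in its definition gives a logger of quality $-b_*$, against which always switching is optimal and earns $b_*$. ∎
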